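\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\msl}{\hat\theta_n^{\mathrm{msl}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Efficiency of Stochastic Composite Likelihood\\ in Boltzmann Machines at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dillon and Lebanon showed that stochastic composite likelihood estimators are asymptotically normal, and measured their accuracy by the determinant of the asymptotic variance relative to the Cram\'er--Rao bound. We analyze this ratio for Boltzmann machines of bounded width with a growing number $m$ of units, without any mixing assumption. An estimator with bounded blocks, weights and selection noise attains the Cram\'er--Rao bound per parameter if and only if its conditional residuals are asymptotically affine in the data. If the coupling matrix has squared Frobenius norm $m^{o(1)}$, the ratio has a closed form that does not involve the true parameter, and ordinary pseudo likelihood is efficient at every temperature. This condition is sharp: at squared norm $m^\alpha$ and above the critical width, the worst case loss is $\exp(-\Theta(1/\alpha))$, and blocks of $m^{1-\alpha}$ units do not remove it. We also correct the original variance formula and derive the optimal symmetric selection policies.
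\end{abstract}

\section{Introduction}

Maximum likelihood is the standard against which faster estimators are judged. Suppose that $X^{(1)},\ldots,X^{(n)}$ are independent samples from the Boltzmann machine
\begin{equation}\label{eq:model}
p_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{0,1\}^m,
\end{equation}
where the biases $h_i$ are known and all $r=\binom m2$ couplings are to be estimated. The maximum likelihood estimator (mle) satisfies
\[
\sqrt n(\hat\theta_n^{\mathrm{ml}}-\theta)\rightsquigarrow N(0,I^{-1}),\qquad I=\Var(T),\quad T=(X_iX_j)_{i<j},
\]
and no regular estimator has a smaller asymptotic variance. Evaluating the likelihood, however, involves a sum of $2^m$ terms.

Dillon and Lebanon \cite{DL} proposed to maximize instead a randomly selected sum of conditional loglikelihoods, the stochastic composite likelihood (scl). Their main result \cite[Proposition 2]{DL} is that the maximizer $\msl$ is asymptotically normal with a variance $\Gamma$ of sandwich form. They compare estimators through
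\[
\mathrm{eff}=\det\Gamma/\det I^{-1},
\]
which they compute numerically for the model \eqref{eq:model} with $h=0$ and five or nine units. The sandwich formula depends on the unknown $\theta$ through sums of $2^m$ terms. By itself it does not reveal how much accuracy is lost in a large machine, or which estimator to choose.

In this paper we answer these questions for the loss per parameter
\[
\cR=\frac1r\log\mathrm{eff}\ \ge 0 .
\]
Asymptotically, $e^{\cR}$ is the factor by which the sample must grow for the confidence ellipsoid of $\msl$ to have the same volume as that of the mle. We call a sequence of estimators \emph{efficient} if $\cR\to0$ as $m\to\infty$.

We obtain three main results. Proposition~\ref{p:crit} gives a necessary and sufficient condition for efficiency. Proposition~\ref{p:closed} replaces the sandwich by a closed form with an explicit error bound, for blocks of any size. Proposition~\ref{p:thr} locates the threshold, in terms of the couplings, up to which that closed form is always valid. All three hold at low temperature, where the distribution may have many modes and Gibbs sampling may take exponential time. For example, if $|\theta_{ij}|\le B/m$ and $|h_i|\le B$ for an arbitrary constant $B$, with arbitrary signs, then pseudo likelihood has $\cR=O(m^{-c})$ for some $c=c(B)>0$.

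\section{Related Work}

Pseudo likelihood is due to Besag \cite{Besag} and composite likelihood to Lindsay \cite{Lindsay}. Their asymptotic variances in fixed dimension are studied in \cite{LJ,MF,NW}, and conditions for exact agreement with the mle are given in \cite{MKHT}. The variance added by random selection of components is identified, for other sampling schemes, in \cite{MKR,ABCM}.

The strongest general comparison with the mle that we know of is by Li et al.\ \cite[Theorem 2]{Li}, building on \cite{KHR}. When one block is selected per sample they prove $\Gamma\preceq C_PI^{-1}$, where $C_P$ is the Poincar\'e constant of the associated block dynamics. This controls every direction in parameter space, but it is only an upper bound, and for small blocks $C_P$ is exponentially large already in the low temperature Curie--Weiss model. Our results average over directions, do not involve $C_P$, and identify the exact constant.

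Xu and Mukherjee \cite{XM} and Deb \cite{Deb} show that pseudo likelihood can be efficient at low temperature. They estimate one scalar parameter from one observation, with a known coupling matrix that is exactly or approximately regular. Here the whole matrix is unknown and has no prescribed structure. Bachschmid-Romano and Opper \cite{BO} use the replica method to compare estimators of the couplings in high temperature spin glasses, which do not have bounded width.

The condition $\|\theta\|_F^2=o(m)$ guarantees that the mean field approximation to the free energy is accurate \cite{BM}. We show that it does not guarantee the efficiency of pseudo likelihood, although it does so for typical biases.

\section{Stochastic Composite Likelihood for Boltzmann Machines}

We regard $\theta$ both as a vector indexed by pairs $e=\{i,j\}$ and as a symmetric matrix with zero diagonal. Throughout, the true model has \emph{width} at most $B$:
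\[
\sum_j|\theta_{ij}|\le B,\qquad |h_i|\le B,\qquad i=1,\ldots,m .
\]
The constant $B$ is arbitrary. In the $\{0,1\}$ coding, the Curie--Weiss phase transition occurs at row sum $4$. We write $\E_A$ for conditional expectation given $X_{A^c}$, and
\[
t_i=\E_{\{i\}}X_i,\qquad \xi_i=X_i-t_i,\qquad v_i=t_i(1-t_i).
\]

\begin{defn}
A policy $\pi$ consists of nonempty blocks $A_1,\ldots,A_k\subset\{1,\ldots,m\}$, weights $\beta_l>0$, and a random vector $Z\in\{0,1\}^k$ with $\lambda_l=\E Z_l>0$. Given iid copies of $Z$ that are independent of the data, $\msl$ maximizes
\[
sc\ell_n(\vartheta)=\frac1n\sum_{a=1}^n\sum_{l=1}^k\beta_lZ_l^{(a)}\log p_\vartheta\big(X^{(a)}_{A_l}\,\big|\,X^{(a)}_{A_l^c}\big),\qquad\vartheta\in\R^r .
\]
\end{defn}

This is the estimator of \cite{DL} with each block conditioned on its complement, as in their Boltzmann machine experiments. Put $w_l=\beta_l\lambda_l$. The total weights that a sample gives to a unit $i$ and to a pair $e$ are
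\[
W_i=\sum_{l:\,i\in A_l}\beta_lZ_l,\qquad W_e=\sum_{l:\,A_l\cap e\ne\emptyset}\beta_lZ_l .
\]

\begin{defn}
The order of a policy is $s=\max_l|A_l|$. Its noise level is the least $\sigma\ge0$ such that
\[
\Var\Big(\sum_lu_l\beta_lZ_l\Big)\le\sigma\sum_lw_lu_l^2\qquad\text{for all }u\in\R^k .
\]
Fix $\kappa\ge1$. A policy is balanced if $1\le\E W_i\le\kappa$ for all $i$. It is bounded if in addition $s\le\kappa$, $\sigma\le\kappa$ and $\max_iW_i\le\kappa$ almost surely.
\end{defn}

Rescaling $\beta$ does not change the estimator, so balance only asks that all units get comparable expected weight. The letters $c,C$ denote positive constants that depend only on $B$ and $\kappa$ and may change from line to line. The following examples illustrate the definitions.

\begin{description}
\item[Deterministic selection.] Here $\sigma=0$. The full likelihood is balanced. Pseudo likelihood (PL), which uses all singletons with weight one, is bounded.
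\item[Independent and multinomial selection.] For the independent, multinomial and product of multinomials schemes of \cite{DL} we have $\Var(Z)\preceq\diag(\lambda)$, and hence $\sigma\le\max_l\beta_l$.
\item[Higher order pseudo likelihood.] Select each block of a fixed size $s$ independently with a fixed probability $\lambda$, and give it weight $1/(\lambda\binom{m-1}{s-1})$. This policy is bounded, with $\kappa$ independent of $m$. So is any fixed combination of such policies.
\end{description}

\section{Asymptotic Variance and Efficiency of $\msl$}

In this section we give the limit distribution of $\msl$, characterize efficiency, and evaluate the variance. All proofs are in Appendix~\ref{app}. The score of block $l$ is $\psi_l=T-\E_{A_l}T$. Define
\[
K_l=\E\psi_l\psi_l^\top,\qquad H=\sum_lw_lK_l,\qquad \psi=\sum_l\beta_lZ_l\psi_l,\qquad\phi=H^{-1}\psi .
\]

\begin{prop}\label{p:clt}
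Let the policy be balanced with $\max_eW_e\le\bar w$ almost surely, let $0<\tau<1$, and let $n\ge C\bar w^4m^8/\tau$. With probability at least $1-\tau$ the maximizer exists, is unique, and satisfies
\[
\Big|\sqrt n(\msl-\theta)-\frac1{\sqrt n}\sum_{a=1}^n\phi(X^{(a)},Z^{(a)})\Big|\le\frac{C\bar w^3m^5}{\tau\sqrt n}.
\]
In particular, for fixed $m$ we have $\sqrt n(\msl-\theta)\rightsquigarrow N(0,\Gamma)$, where
\begin{equation}\label{eq:gamma}
\Gamma=H^{-1}\Big(\sum_{l,l'}\beta_l\beta_{l'}\,\E[Z_lZ_{l'}]\,\E\psi_l\psi_{l'}^\top\Big)H^{-1}.
\end{equation}
\end{prop}

The argument is standard. We include it to show that a polynomial sample size suffices, and because the formula in \cite[Proposition 2]{DL} needs a correction: it has $\lambda_l\lambda_{l'}$ in place of $\E Z_lZ_{l'}$. If the full likelihood is the only component and is selected with probability $\lambda$, that formula gives $I^{-1}$. The estimator is then the mle of about $\lambda n$ samples, and its variance is $I^{-1}/\lambda$, as \eqref{eq:gamma} states.

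Efficiency turns out to be governed by a regression problem in dimension $m$.

\begin{defn}
The residual and the nonlinearity of a policy are
\[
\eta=\sum_l\beta_lZ_l\,(X-\E_{A_l}X)\in\R^m,\qquad
\nu_\pi=\frac1m\min_{L\in\R^{m\times m},\,u\in\R^m}\E|\eta-LX-u|^2 .
\]
We write $\nu$ for the nonlinearity of PL, whose residual is $\xi$.
\end{defn}

Thus $\nu$ is the average squared $L^2$ distance from the conditional means $t_i$ to the affine functions of $X$. Since $\E\xi X^\top=\diag(\E v_i)$, it equals $m^{-1}\sum_i\{\E v_i-(\E v_i)^2(\Var(X)^{-1})_{ii}\}$.

\begin{prop}\label{p:crit}
For every machine of width at most $B$ and every bounded policy,
\[
c\,\big(\nu_\pi-Cm^{-1/2}\big)_+^4\ \le\ \cR\ \le\ C\,(\nu_\pi+1/m)^{1/2}.
\]
Consequently a sequence of bounded policies is efficient if and only if $\nu_\pi\to0$.
\end{prop}

We next evaluate the variance for policies of any order. For $e=\{i,j\}$ let
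\[
g_e=\Big(\sum_{y\in\{0,1\}^e}\frac1{p_\theta(y\,|\,X_{e^c})}\Big)^{-1},\qquad
\chi_e=\frac{(-1)^{X_i+X_j}\,g_e}{p_\theta(X_e\,|\,X_{e^c})},\qquad d_e=\E g_e .
\]
Here $1/g_e$ is Woolf's variance for the log odds ratio of a $2\times2$ table \cite{Woolf}, and $\chi_e$ is the corresponding estimating function, familiar from semiparametric odds ratio models \cite{TRR}. When $\theta_{ij}=0$ we have $\chi_e=\xi_i\xi_j$ and $g_e=v_iv_j$. Set
\[
a_e=\E W_e,\qquad b_e=\E W_e^2,\qquad \delta=\frac{\|\theta\|_F^2}{m},\qquad \eps=\nu+\delta+\frac1m .
\]

\begin{prop}\label{p:closed}
For every machine of width at most $B$ and every balanced policy,
\begin{align}
\frac1r\sum_e\E\Big(\phi_e-\frac{W_e\chi_e}{a_ed_e}\Big)^2&\le C(1+\sigma)\,\eps,\label{eq:inf}\\
\frac1r\sum_e\Big|\Gamma_{ee}-\frac{b_e}{a_e^2d_e}\Big|&\le C(1+\sigma)\sqrt\eps,\label{eq:diag}\\
\Big|\cR-\frac1r\sum_e\log\frac{b_e}{a_e^2}\Big|&\le C(1+\sigma)\sqrt\eps.\label{eq:det}
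\end{align}
\end{prop}

The quantity $\eps$ depends only on the model, and the main term in \eqref{eq:det} depends only on the policy. Suppose that $\eps\to0$. Then every deterministic balanced policy is efficient, whatever its blocks and weights. If instead a single uniformly chosen unit is selected per sample, with weight $m$, then $a_e=2$, $b_e=2m$ and $\sigma\le m$. Applying \eqref{eq:diag} to this policy and to the mle gives $\tr\Gamma=(1+o(1))\frac m2\tr I^{-1}$. The bound of \cite{Li} has $C_P$ in place of $m/2$.

\section{Mean Field Boltzmann Machines}

We now determine when $\eps$ is small. Below, $\|\cdot\|$ is the operator norm.

\begin{prop}\label{p:nu}
Every machine of width at most $B$ has the following properties.
\begin{enumerate}
\item[(a)] For all $F\ge2$, \ $\nu\le Cm^{-c/\log F}+m^{-1}\#\{i:m\sum_j\theta_{ij}^2>F\}$.
\item[(b)] If $\|\theta\|<4$, then $\nu\le C\delta/(4-\|\theta\|)^2$.
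\item[(c)] If the $h_i$ are iid with a density $f\in C^1(\R)$ supported in $[-B,B]$, and $\iota=\int f'^2/f<\infty$, then the average of $\nu$ over $h$ is at most $C\sqrt{\iota\delta}$.
\end{enumerate}
\end{prop}

By (b) and (c), the usual mean field condition $\|\theta\|_F^2=o(m)$ gives $\eps\to0$ at high temperature, and at every temperature for typical biases. For arbitrary biases, take $F=m^{2\alpha}$ in (a). Markov's inequality gives, for fixed $\alpha>0$ and large $m$,
\begin{equation}\label{eq:alpha}
\nu\le Ce^{-c/\alpha}+m^{-\alpha}\qquad\text{whenever }\|\theta\|_F^2\le m^\alpha .
\end{equation}
Hence \emph{$\eps\to0$ whenever $\|\theta\|_F^2\le m^{o(1)}$}. The next result shows that $m^{o(1)}$ cannot be replaced by any positive power of $m$.

\begin{prop}\label{p:thr}
Let $B>4$ and $0<\alpha<1$. Then
\[
e^{-C/\alpha}\ \le\ \liminf_{m\to\infty}\,\sup_\theta\,\inf_\pi\,\cR(\theta,\pi)\ \le\ \limsup_{m\to\infty}\,\sup_\theta\,\cR(\theta,\mathrm{PL})\ \le\ Ce^{-c/\alpha}.
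\]
The suprema are over machines of width at most $B$ with $h=0$ and $\|\theta\|_F^2\le m^\alpha$. The infimum is over balanced policies of order at most $m^{1-\alpha}$. If $B<4$, both limits are zero.
\end{prop}

The policies in the lower bound may depend on $\theta$, and their blocks may have exponentially many configurations in a power of $m$. In the machines that prove it, about $m^{1/q}$ groups of units each choose one of two phases. A constant fraction of the units then respond to products of $q$ of these choices, and there are too many such products for a linear regression to recover.

\section{Selection of $\beta$ and $\lambda$}

In \cite{DL} the weights are tuned by alternating between estimating $\theta$ and minimizing a diagonal approximation to the estimated variance. When $\eps$ is small and $\sigma$ is bounded, \eqref{eq:det} shows that no knowledge of $\theta$ is needed: it suffices to minimize $\sum_e\log(b_e/a_e^2)$.

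Call a policy \emph{symmetric} if the law of its weighted collection of selected blocks is invariant under permutations of the units. Its \emph{coverage} is $P(W_i>0)$, the expected fraction of the units that are predicted in a sample.

\begin{cor}\label{c:front}
Consider machines with $\eps\to0$, and symmetric balanced policies with $\sigma=O(1)$ and coverage at most a fixed $\lambda\in(0,1]$. Then
\[
\liminf e^{\cR}\ge\frac1{\lambda(2-\lambda)},\qquad\text{and}\qquad
\liminf e^{\cR}\ge\frac{1+\lambda}{2\lambda}\quad\text{if }s=o(m).
\]
The first bound is attained by selecting one uniformly random block of $\lfloor\lambda m\rfloor$ units. The second is attained by selecting single units independently with probability $\lambda$.
\end{cor}

At a given coverage, blocks of sublinear size therefore give no asymptotic gain over single units. Blocks of linear size gain at most the factor $(1+\lambda)(2-\lambda)/2\le9/8$.

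\section{Discussion}

In a large Boltzmann machine, the scl estimator loses accuracy through the randomness of the selection and through the nonlinearity of the conditional means. Slow mixing alone causes no loss per parameter. For couplings of squared norm $m^{o(1)}$ only the selection matters, and its effect has a closed form.

These conclusions have limits. The loss $\cR$ is an average, so a vanishing fraction of directions may still be estimated much better by the mle. The exponents in the two bounds of Proposition~\ref{p:crit} do not match, and the sample size in Proposition~\ref{p:clt} is not optimized. We have also not treated unbounded width or marginal likelihood components, both of which the framework of \cite{DL} allows.

\appendix
\section{Proofs}\label{app}

Write $\partial_jf=f|_{x_j=1}-f|_{x_j=0}$, $\partial f=(\partial_jf)_j$ and $\E_j=\E_{\{j\}}$. These operators, and the norm $\|f\|_\infty=\max_x|f|$, act at fixed $Z$. In matrix inequalities a scalar stands for a multiple of the identity $\Id$. Bounded width gives $c\le t_j\le1-c$, and
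\begin{equation}\label{eq:basic}
\E_j[\xi_jf]=v_j\,\partial_jf,\qquad |\partial_j\E_AX_i|\le\sum_{a\in A}|\theta_{aj}|\quad(i\in A,\ j\notin A).
\end{equation}
The inequality holds because the derivative of a mean with respect to a bias is a covariance of binary variables. We often use the following form of Cauchy--Schwarz:
\begin{equation}\label{eq:bessel}
|\E[Yf]|^2\le\|\E YY^\top\|\;\E f^2\qquad\text{for a random vector $Y$ and a scalar $f$.}
\end{equation}
Since $\E\psi=0$ and $\E\psi T^\top=H$, we have $\phi=I^{-1}(T-\E T)+\phi^\perp$ with $\phi^\perp$ orthogonal to $1$ and $T$. Hence
\begin{equation}\label{eq:excess}
\Gamma=I^{-1}+R,\qquad R=\E\phi^\perp\phi^{\perp\top},\qquad r\cR=\log\det(\Id+I^{1/2}RI^{1/2}).
\end{equation}
For a balanced policy we have $1\le a_e\le2\kappa$, $b_e\le a_e^2+\sigma a_e$ and $\tr H\le Cr$. Also $\tr I\le r$. Let $\Pi_l$ be the coordinate projection onto the pairs that meet $A_l$, so that $\psi_l=\Pi_l\psi_l$. Let $D=\diag(d_e)$ and $G=\E\chi\chi^\top$.

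\subsection*{Four lemmas}

\begin{lem}\label{l:dual}
We have $\E_A\chi_e=0$ whenever $A$ meets $e$. Moreover $\E\chi T^\top=D$, $G_{ee}=d_e\in[c,1]$, and
\[
\max_e\sum_{e'}|G_{ee'}|\le C,\qquad\|G-D\|_F^2\le Cr\delta .
\]
Consequently $G\preceq C$, $K_l\succeq c\,\Pi_l$, $I\succeq c$, and $H\succeq c$ for balanced policies.
\end{lem}

\begin{proof}
Let $e=\{i,j\}$. Summing over $x_i$, over $x_j$, or over both gives
\[
\E_i\chi_e=\E_j\chi_e=0,\qquad\E_e\chi_e^2=g_e,\qquad\E_e[\chi_ef]=g_e\,\partial_i\partial_jf .
\]
Together with $c\le g_e\le1$, this proves the claims before the display.

For $e'\ne e$, condition on the units outside $e\cup e'$. The conditional expectation of $\chi_e\chi_{e'}$ is a fixed smooth function $f$ of the vector $y$ of couplings inside $e\cup e'$ and of the effective biases. All its arguments lie in $[-2B,2B]$. It vanishes if some unit $i\in e\setminus e'$ has zero coupling to both units of $e'$, since then $\chi_{e'}$ does not depend on $x_i$. The same holds with $e$ and $e'$ exchanged.

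By inclusion and exclusion over sets $S$ of couplings,
\[
f=\sum_Sf_S,\qquad f_S(y)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f(y1_{S'}),\qquad |f_S(y)|\le C\prod_{a\in S}|y_a| .
\]
Here $f_S=0$ unless $S$ joins each unit of $e\setminus e'$ to $e'$ and each unit of $e'\setminus e$ to $e$. Listing the minimal such sets gives, for distinct $i,j,i',j'$,
\[
|G_{ij,ij'}|\le C(|\theta_{jj'}|+|\theta_{ij}\theta_{ij'}|),\qquad
|G_{ij,i'j'}|\le C(|\theta_{ii'}\theta_{jj'}|+|\theta_{ij'}\theta_{ji'}|).
\]
Summing bounds the rows of $G$. Summing squares gives $\|G-D\|_F^2\le C(m\|\theta\|_F^2+\|\theta\|_F^4)\le Cr\delta$, because $\delta\le B^2$.

If $u=\Pi_lu$, then $\E[(u\cdot\psi_l)(u\cdot\chi)]=u^\top Du\ge c|u|^2$. Cauchy--Schwarz and $G\preceq C$ give $u^\top K_lu\ge c|u|^2$. The full block gives $I\succeq c$, and $H\succeq c\diag(a_e)\succeq c$.
\end{proof}

\begin{lem}\label{l:res}
Every policy satisfies $\sum_j\|\partial_j\eta_i\|_\infty\le CsW_i$. For a bounded policy, let $\ell=L(X-\E X)$ be the $L^2$ projection of $\eta$ onto the affine functions of $X$, and let $\rho=\eta-\ell$. Then
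\[
\E\rho\rho^\top\preceq\E\eta\eta^\top\preceq C,\qquad \|L\|\le C,\qquad|\partial(u\cdot\rho)|\le C|u|\quad(u\in\R^m).
\]
In particular $|\ell|^2+|\rho|^2\le Cm$ pointwise.
\end{lem}

\begin{proof}
By \eqref{eq:basic},
\[
\|\partial_j\eta_i\|_\infty\le\sum_{l:\,i\in A_l}\beta_lZ_l\Big(1_{i=j}+\sum_{a\in A_l}|\theta_{aj}|\Big).
\]
The sum over $j$ is at most $(1+sB)W_i$. The sum over $i$ is at most $W_j+s\sum_a|\theta_{aj}|W_a$. For a bounded policy both are at most $C$, so $|\partial(u\cdot\eta)|\le C|u|$.

Subtracting $f|_{x_A=0}$ from $f$ shows that $|\E[(X_i-\E_AX_i)f]|\le\sum_{a\in A}\|\partial_af\|_\infty$ for any function $f$ of $X$. Therefore
\[
\sum_{i'}\big|\E[\eta_i\eta_{i'}\,|\,Z]\big|\le\sum_{l:\,i\in A_l}\beta_lZ_l\sum_{a\in A_l}\sum_{i'}\|\partial_a\eta_{i'}\|_\infty\le C,
\]
and $\E\eta\eta^\top\preceq C$. For PL this reads $\E\xi\xi^\top\preceq C$. Since $\E\xi X^\top=\diag(\E v_i)\succeq c$, Cauchy--Schwarz gives $\Var(X)\succeq c$. Finally, $L\Var(X)L^\top+\E\rho\rho^\top=\E\eta\eta^\top$, which bounds both $L$ and $\E\rho\rho^\top$.
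\end{proof}

The next bound is a variant of the second moment estimates for conditionally centered sums used in \cite{Ch07}.

\begin{lem}\label{l:div}
If each $f_j$ is a function of $X$ that does not depend on $x_j$, then
\[
\E\Big(\sum_j\xi_jf_j\Big)^2\le C\sum_j\E\big(f_j^2+|\partial f_j|^2\big).
\]
\end{lem}

\begin{proof}
The diagonal terms are at most $\E f_j^2$. For $i\ne j$, condition on the other units and write $f_i=f_i|_{x_j=0}+X_j\partial_jf_i$, and similarly for $f_j$. By \eqref{eq:basic}, the conditional means of $\xi_i\xi_j$, $\xi_i\xi_jX_i$ and $\xi_i\xi_jX_j$ are at most $|\theta_{ij}|$ in absolute value. Hence
\[
|\E\xi_if_i\xi_jf_j|\le\E|\partial_jf_i\,\partial_if_j|+C|\theta_{ij}|\,\E\big(f_i^2+f_j^2+(\partial_jf_i)^2+(\partial_if_j)^2\big).
\]
Summing over $i$ and $j$ completes the proof.
\end{proof}

Let $W^\cap_{ij}=\sum_{l:\,i,j\in A_l}\beta_lZ_l$. A block $A$ that contains $i$ but not $j$ has score $(X_i-\E_AX_i)X_j$ in coordinate $\{i,j\}$. It follows that
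\begin{equation}\label{eq:score}
|\psi_{ij}-\eta_iX_j-\eta_jX_i|\le3W^\cap_{ij},\qquad\sum_{j\ne i}W_{ij}^\cap\le sW_i .
\end{equation}
The lower bounds in Propositions~\ref{p:crit} and~\ref{p:thr} both come from the following lemma.

\begin{lem}\label{l:low}
Let $\pi$ be a balanced policy with residual $\eta$. Let $\rho$ be the vector of Lemma~\ref{l:res}, taken either for PL or, if $\pi$ is bounded, for $\pi$. Then
\[
\cR\ge c\,\big(m^{-1}\E[\rho\cdot\eta]-Cs/m-Cm^{-1/2}\big)_+^4 .
\]
\end{lem}

\begin{proof}
We construct test functions that are orthogonal to $T$ but correlated with $\psi$. Let
\[
\zeta_{ij}=\frac{\xi_j}{v_j}\E_j\rho_i+\frac{\xi_i}{v_i}\E_i\rho_j .
\]
By \eqref{eq:basic}, $\E[\zeta_{ij}f]=\E[\rho_i\partial_jf+\rho_j\partial_if]$ for every $f(X,Z)$. Since $\rho$ is orthogonal to affine functions, $\zeta$ is orthogonal to $1$ and $T$.

\emph{Covariance of $\zeta$.} Regard $u\in\R^r$ as a symmetric matrix with zero diagonal and rows $u_j$. Then $u\cdot\zeta=\sum_j\xi_jf_j$, where
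\[
f_j=\frac{(u_j\cdot\rho)|_{x_j=1}}{1-t_j}+\frac{(u_j\cdot\rho)|_{x_j=0}}{t_j}.
\]
We have $|\partial t_j|\le B$ and $|\partial(u_j\cdot\rho)|\le C|u_j|$ at every point. In particular, changing two units changes $u_j\cdot\rho$ by at most $C|u_j|$. The product rule for differences now gives $f_j^2+|\partial f_j|^2\le C((u_j\cdot\rho)^2+|u_j|^2)$. Lemma~\ref{l:div}, applied at fixed $Z$, and Lemma~\ref{l:res} give $\E\zeta\zeta^\top\preceq C$.

Put $\Lambda=\E\zeta\psi^\top$ and $F=\Lambda H^{-1}=\E\zeta\phi^{\perp\top}$. By \eqref{eq:bessel},
\begin{equation}\label{eq:F}
F^\top F\preceq CR,\qquad\|\Lambda\|_F^2\le Cr .
\end{equation}
For the second bound, note that $|\psi_e|\le2\kappa$ when $\pi$ is bounded. When $\rho$ comes from PL, $\zeta$ does not depend on $Z$, so $\psi$ may be replaced by $\E[\psi|X]$, which obeys the same bound.

\emph{Trace of $\Lambda$.} We have $\tr\Lambda=\sum_{i\ne j}\E[\rho_i\partial_j\psi_{ij}]$, summed over ordered pairs. Also $\partial_j(\eta_iX_j)=\eta_i|_{x_j=1}$ and $\partial_j(\eta_jX_i)=W_jX_i$. By \eqref{eq:score} and Lemma~\ref{l:res},
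\[
\sum_{j\ne i}|\partial_j\psi_{ij}-\eta_i-W_jX_i|\le CsW_i .
\]
In both cases $\E|\rho_i|W_i\le C$. If $\rho$ comes from PL, then $\E[\rho_iX_iW_j]=0$ by independence. In the other case we use $\E[\rho\cdot X]=0$, $|\rho\cdot X|\le Cm$ and $\Var(\sum_jW_j)\le\sigma\sum_lw_l|A_l|^2\le Cm$ to get $|\sum_{i\ne j}\E[\rho_iX_iW_j]|\le Cm^{3/2}$. Thus
\[
\tr\Lambda\ge2ry,\qquad y=m^{-1}\E[\rho\cdot\eta]-Cs/m-Cm^{-1/2}.
\]
We may assume $y>0$. By \eqref{eq:F}, $y\le C$.

\emph{Singular values of $F$.} Let $S$ be the sum of $\min(x^2,1)$ over the singular values $x$ of $F$. Let $Q$ project onto the left singular vectors with $x>1$. Then $Q$ has rank at most $S$, and $\|(\Id-Q)F\|_F^2\le S$. For $M\ge1$, let $P$ project onto the eigenvectors of $H$ with eigenvalue above $M$. Since $\tr H\le Cr$, the rank of $P$ is at most $Cr/M$, and $\|H(\Id-P)\|_F^2\le CMr$. Taking traces in
\[
\Lambda=\Lambda P+Q\Lambda(\Id-P)+(\Id-Q)F\,H(\Id-P)
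\]
gives $2ry\le Cr/\sqrt M+C\sqrt{MrS}$. Choosing $M$ to be a large constant times $y^{-2}$ yields $S\ge cry^4$. Finally, \eqref{eq:excess}, \eqref{eq:F} and $I\succeq c$ give $r\cR\ge\log\det(\Id+cF^\top F)\ge cS$.
\end{proof}

\subsection*{Proof of Proposition~\ref{p:clt}}

The function $sc\ell_n$ is concave. For one block, its partial derivatives of orders one to three are, up to sign, a centered coordinate of $T$ or a conditional central moment of $T$. They are bounded by one, and vanish if one of the pairs involved misses the block. So for one sample all these derivatives are bounded by $\bar w$, and the Hessian is $\bar wr^{3/2}$-Lipschitz in operator norm.

At $\theta$, the gradient is the sample mean of $\psi$ and the Hessian has mean $-H$. Put $y=\bar w\sqrt{2r/(n\tau)}$. By Chebyshev's inequality, with probability at least $1-\tau$ the gradient has norm at most $y$ and the Hessian is within $\sqrt r\,y$ of $-H$. On a ball of radius $Cy$ around $\theta$, the Hessian is then within $C\bar wr^{3/2}y$ of $-H$. By the assumption on $n$ and Lemma~\ref{l:dual}, it is at most $-H/2\preceq-c$ there. So the ball contains a unique global maximizer. Expanding the gradient about $\theta$ shows that $\msl-\theta$ differs from the sample mean of $\phi$ by at most $C\bar wr^{3/2}y^2$, which is the stated bound. The central limit theorem gives \eqref{eq:gamma}, because $Z$ is independent of $X$. \qed

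\subsection*{Proof of Proposition~\ref{p:crit}}

Take $\rho$ and $\ell$ from Lemma~\ref{l:res} for $\pi$. The lower bound is Lemma~\ref{l:low}, since $\E[\rho\cdot\eta]=m\nu_\pi$.

For the upper bound, let $\mathcal Q$ be the space of polynomials of degree at most two in $X$. It contains the span of $1$ and $T$ with codimension $m$. Split $\phi^\perp$ into its component orthogonal to $\mathcal Q$ and its component in $\mathcal Q$. This gives $R=R_1+R_2$ with $R_1,R_2\succeq0$, where $R_2$ has rank at most $m$ and $\tr R_2\le\tr\Gamma\le Cr$. Since $\ell_iX_j+\ell_jX_i\in\mathcal Q$ and $H\succeq c$, \eqref{eq:score} gives
\[
\tr R_1\le C\sum_{i<j}\E\big(\rho_i^2+\rho_j^2+(W_{ij}^\cap)^2\big)\le Cr(\nu_\pi+1/m).
\]
The map $M\mapsto\log\det(\Id+M)$ is subadditive on positive semidefinite matrices, and $\log(1+x^2)\le x$ for $x\ge0$. The singular values of $I^{1/2}R_1^{1/2}$ sum to at most $(\tr I\,\tr R_1)^{1/2}$. Hence \eqref{eq:excess} gives
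\[
r\cR\le(\tr I\,\tr R_1)^{1/2}+m\log(1+Cr^2)\le Cr(\nu_\pi+1/m)^{1/2}.
\]
This is the upper bound. \qed

\subsection*{Proof of Proposition~\ref{p:closed}}

\emph{Step 1: $\chi$ is close to the span of the sufficient statistics.} Regressing $\chi$ on $1$ and $T$ leaves the residual covariance $N=G-DI^{-1}D$, with $0\preceq N\preceq C$. Take $\rho$ and $\ell$ from Lemma~\ref{l:res} for PL. Then
\[
\|\xi\xi^\top-\ell\ell^\top\|_F^2=\|\rho\xi^\top+\ell\rho^\top\|_F^2\le Cm|\rho|^2 .
\]
Also $|\chi_{ij}-\xi_i\xi_j|\le C|\theta_{ij}|$, because both terms are smooth in $\theta_{ij}$ and the two effective biases, and they agree at $\theta_{ij}=0$. So the squared $L^2$ distances from the $\chi_e$ to $\mathcal Q$ sum to at most $C(m^2\nu+m)$. By \eqref{eq:bessel}, removing $m$ dimensions from $\mathcal Q$ adds at most $m\|G\|$ to this sum. Thus $\tr N\le Cr\eps$. With Lemma~\ref{l:dual} we obtain
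\begin{equation}\label{eq:epse}
\sum_e\eps_e\le Cr\eps,\qquad\text{where }\ \eps_e=N_{ee}+\sum_{e'\ne e}G_{ee'}^2 .
\end{equation}

\emph{Step 2: one block.} Let $\omega_l=\psi_l-\Pi_l\chi$. In this step we restrict vectors and matrices to the pairs meeting $A_l$, and $K_l^{-1}$ always denotes the inverse on these coordinates. For $u=\Pi_lu$, the inequality $K_l\preceq I$ gives
\begin{equation}\label{eq:schur}
u^\top I^{-1}u=\max_{z\in\R^r}\,(2u\cdot z-z^\top Iz)\le u^\top K_l^{-1}u .
\end{equation}
Regressing $\chi$ on $\psi_l$ gives $\chi=DK_l^{-1}\psi_l+\chi'$, where $\chi'$ is uncorrelated with $\psi_l$ and has covariance $N_l=G-DK_l^{-1}D$. By \eqref{eq:schur}, $0\preceq N_l\preceq N$ on these coordinates. Since $\omega_l=(\Id-DK_l^{-1})\psi_l-\chi'$,
\[
\E\,\omega_l^\top K_l^{-1}\omega_l=\|\Id-K_l^{-1/2}DK_l^{-1/2}\|_F^2+\tr(K_l^{-1}N_l).
\]
The matrix $K_l^{-1/2}DK_l^{-1/2}$ has the same eigenvalues as
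\[
D^{1/2}K_l^{-1}D^{1/2}=\Id+D^{-1/2}(G-D-N_l)D^{-1/2}.
\]
Since $\|N_l\|_F^2\le C\tr N_l$ and $K_l^{-1}\preceq C$, the expectation is at most $C\sum_{e:\,e\cap A_l\ne\emptyset}\eps_e$. Summing over blocks,
\begin{equation}\label{eq:blocks}
\sum_lw_l\,\E\,\omega_l^\top K_l^{-1}\omega_l\le C\sum_ea_e\eps_e\le Cr\eps .
\end{equation}

\emph{Step 3: the errors are nearly of low rank.} Let
\[
M=\sum_lw_l\E\omega_l\omega_l^\top,\qquad H_0=\diag(a_ed_e),\qquad O=\sum_lw_l\Pi_l(G-D)\Pi_l .
\]
Expanding $\omega_l\omega_l^\top$ gives $M=H-H_0+O$. The entries of $O$ are at most $2\kappa$ times those of $G-D$ in absolute value. Hence $\|O\|\le C$, $\|O\|_F^2\le Cr\eps$ and $M\preceq CH$.

By \eqref{eq:schur} and \eqref{eq:blocks}, $\tr(I^{-1}M)\le Cr\eps$. The matrix $I^{-1}-D^{-1}=D^{-1}(G-D-N)D^{-1}$ has squared Frobenius norm at most $Cr\eps$, and $D^{-1}\succeq1$. So at most $Cr\eps$ eigenvalues of $I^{-1}$ are below $1/2$. The compression of $M$ to the span of the remaining eigenvectors has trace at most $2\tr(I^{-1}M)$. By Cauchy interlacing, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $M$ satisfy
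\begin{equation}\label{eq:soft}
\sum_j\min(\mu_j,1)\le Cr\eps .
\end{equation}
We deduce that
\begin{equation}\label{eq:two}
\tr(H^{-1}M)\le Cr\eps,\qquad\|H^{-1}-H_0^{-1}\|_F^2\le Cr\eps .
\end{equation}
The first bound holds because $M\preceq CH$ and $H\succeq c$ imply that the $j$th eigenvalue of $H^{-1/2}MH^{-1/2}$ is at most $C\min(\mu_j,1)$. For the second, write $M=M_1+M_2$, where $M_1$ carries the eigenvalues above one. By \eqref{eq:soft}, both the rank of $M_1$ and $\|M_2\|_F^2$ are at most $Cr\eps$. Now
\[
H_0^{-1}-H^{-1}=H^{-1}M_1H_0^{-1}+H^{-1}(M_2-O)H_0^{-1}.
\]
The last term has operator norm at most $C$ and squared Frobenius norm at most $Cr\eps$. The left side has operator norm at most $C$, so the first term on the right does too. Its rank is at most $Cr\eps$, which proves \eqref{eq:two}.

\emph{Step 4: the influence function.} Let $Y_e=W_e\chi_e$ and $\omega=\sum_l\beta_lZ_l\omega_l$. Then $\psi=Y+\omega$ and
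\[
\phi-H_0^{-1}Y=H^{-1}\omega+(H^{-1}-H_0^{-1})Y .
\]
The entries of $\E YY^\top$ are $\E[W_eW_{e'}]G_{ee'}$, so its norm is at most $C(1+\sigma)$. By \eqref{eq:two}, the second term has mean square at most $C(1+\sigma)r\eps$. For the first term put $\bar\omega=\sum_lw_l\omega_l$. Pointwise,
\[
\bar\omega^\top H^{-1}\bar\omega=\max_z\sum_lw_l(2z\cdot\omega_l-z^\top K_lz)\le\sum_lw_l\,\omega_l^\top K_l^{-1}\omega_l .
\]
Conditioning on $X$ and applying the definition of $\sigma$ to each coordinate of $H^{-1/2}\omega$ gives
\[
c\,\E|H^{-1}\omega|^2\le\E\,\omega^\top H^{-1}\omega\le\E\,\bar\omega^\top H^{-1}\bar\omega+\sigma\tr(H^{-1}M)\le C(1+\sigma)r\eps .
\]
This proves \eqref{eq:inf}. Since $\E(H_0^{-1}Y)_e^2=b_e/(a_e^2d_e)\le C(1+\sigma)$ and $\eps\le C$, Cauchy--Schwarz gives \eqref{eq:diag}.

\emph{Step 5: the determinant.} Let $\Gamma_0=\diag(b_e/(a_e^2d_e))\succeq1$, and let $x_j$ be the eigenvalues of $\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}$. The numbers $\sqrt{x_j}$ are the singular values of the map $u\mapsto u\cdot\Gamma_0^{-1/2}\phi$ from $\R^r$ to $L^2$. Replacing $\phi$ by $H_0^{-1}Y$ changes this map by at most $C(1+\sigma)r\eps$ in squared Frobenius norm. The new map has a Gram matrix with unit diagonal, whose other entries are bounded by $C|G_{ee'}|$. By Mirsky's inequality, the Euclidean distance between the ordered singular values of two maps is at most their Frobenius distance. Therefore
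\[
\sum_j(\sqrt{x_j}-1)^2\le C(1+\sigma)r\eps .
\]
Moreover $\sum_jx_j^{-1}=\tr(\Gamma_0\Gamma^{-1})\le\tr(\Gamma_0I)\le C(1+\sigma)r$ by \eqref{eq:excess}. Using $|\log x|\le2|\sqrt x-1|\max(1,x^{-1/2})$ and Cauchy--Schwarz,
\[
|\log\det\Gamma-\log\det\Gamma_0|\le C(1+\sigma)r\sqrt\eps .
\]
The same bound applies to the full likelihood, for which $\Gamma=I^{-1}$, $\Gamma_0=D^{-1}$ and $\sigma=0$. Subtracting proves \eqref{eq:det}. \qed

\subsection*{Proof of Proposition~\ref{p:nu}}

(a) For an orthogonal projection $P$ on $\R^m$ we have $t-PX=(t-Pt)-P\xi$, and the two terms are orthogonal. Since $\E\xi\xi^\top\preceq C$,
\begin{equation}\label{eq:proj}
m\nu\le\E|t-Pt|^2+C\operatorname{rank}P .
\end{equation}
Let $\theta_i$ be row $i$ of $\theta$, and call $i$ good if $m|\theta_i|^2\le F$. The logistic function is analytic and bounded by one on the strip $|\operatorname{Im}z|\le\pi/2$. By Bernstein's theorem on the approximation of analytic functions, applied on $[-B,B]$, for each $q\ge1$ there are coefficients $c_{ij}$ with
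\[
\Big|t_i(x)-\sum_{j=0}^qc_{ij}(\theta_i\cdot x)^j\Big|\le Ce^{-cq}\quad\text{for all }x .
\]
The polynomials are bounded on $[-B,B]$, so $|c_{ij}|\le C^q$.

Let $\Phi$ be the matrix whose row $i$ is $\bigoplus_{j=0}^qc_{ij}(\sqrt m\,\theta_i)^{\otimes j}$ for good $i$, and zero otherwise. Let $z(x)=\bigoplus_{j=0}^q(x/\sqrt m)^{\otimes j}$. For good $i$ the polynomial above equals $(\Phi z(x))_i$. We have $|z(x)|^2\le q+1$ and $(q+1)\|\Phi\|_F^2\le m(C_1F)^q$, for a constant $C_1=C_1(B)\ge1$.

Let $P$ project onto the top $\lceil\sqrt m\rceil$ left singular vectors of $\Phi$, or onto its range if the rank is smaller. Then $\|(\Id-P)\Phi\|^2\le\|\Phi\|_F^2/\sqrt m$, and the range of $P$ is supported on the good coordinates. So \eqref{eq:proj} gives
\[
\nu\le\frac{\#\{i\text{ not good}\}}m+Ce^{-cq}+\frac{C(C_1F)^q}{\sqrt m}.
\]
Take $q=\lfloor\log m/(4\log(C_1F))\rfloor$. If this is zero, the claim is trivial because $\nu\le1$.

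(b) The logistic function is $\frac14$-Lipschitz, so $m\nu\le\sum_i\Var(t_i)\le\tr\Var(\theta X)$. For an independent copy $X'=t'+\xi'$ of $X=t+\xi$,
\[
|\theta(X-X')|\le\tfrac14\|\theta\|\,|\theta(X-X')|+|\theta(\xi-\xi')| .
\]
Rearrange, square, and use $\E|\theta\xi|^2\le C\|\theta\|_F^2$.

(c) We integrate by parts in the biases, a standard device for random field models (see \cite{Ch15}). Let $\mu(h)=\E X$, whose Jacobian is $\Var(X)$. Then $\tr\Var(\theta X)=\operatorname{div}_h(\theta^2\mu)$. Its average over $h$ equals that of $-z\cdot\theta^2\mu$, where the $z_i=f'(h_i)/f(h_i)$ are independent with mean zero and variance $\iota$. Since $|\mu|\le\sqrt m$, this average is at most $\sqrt{m\iota}\,\|\theta^2\|_F\le Bm\sqrt{\iota\delta}$. \qed

\subsection*{Proof of Proposition~\ref{p:thr}}

The upper bound follows from \eqref{eq:alpha} and Proposition~\ref{p:crit}. The case $B<4$ follows from Propositions~\ref{p:crit} and~\ref{p:nu}(b). It remains to prove the lower bound.

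\emph{The machine.} Fix $\gamma_0>1$ and $0<\gamma\le1/20$, depending only on $B$, with $\gamma_0+\gamma\le B/4$. Let $q$ be the least odd integer exceeding $1/\alpha$, so that $3\le q\le3/\alpha$. We first use spins $y_i=\pm1$.

Take $K$ groups of $N=2^q\binom{K-1}{q-1}$ spins each, with a perfect matching inside every group. Let $M_a$ be the average spin of group $a$. For every set $S$ of $q$ groups and every $z\in\{\pm1\}^S$, add a \emph{leaf} spin $y_{S,z}$. There are $KN/q$ leaves. Choose the largest $K$ with $KN(1+1/q)\le m$, and leave the remaining spins uncoupled. As $m\to\infty$ with $q$ fixed, $N$ is of order $m^{1-1/q}$ and the fraction of leaves tends to $1/(q+1)$. Up to a constant, the log probability is
\[
\sum_{i<j}J_{ij}y_iy_j=\frac{\gamma_0}N\sum_{\substack{i<j\text{ in one group}\\\text{and not matched}}}y_iy_j+\frac\gamma q\sum_{S,z}y_{S,z}\sum_{a\in S}z_aM_a .
\]
The absolute row sums of $J$ are at most $\gamma_0+\gamma$.

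Choose signs $o_i$ that are opposite on matched spins and equal to $1$ outside the groups. Then $\sum_jJ_{ij}o_j=0$ for all $i$, since matched spins cancel and $\sum_zz_a=0$. The substitution $y_i=o_i(2x_i-1)$ therefore gives \eqref{eq:model} with $\theta_{ij}=4o_io_jJ_{ij}$ and $h=0$. The width is at most $B$, and $\max|\theta_{ij}|\le B/N$. Hence $\|\theta\|_F^2\le B^2m/N\le m^\alpha$ for large $m$.

\emph{Reduction to $\nu$.} For $i\in A$ we have $\E_AX_i=\E_At_i$ and $|\E_At_i-t_i|\le|A|B/N$. So every balanced policy satisfies $|\E[\eta_i|X]-(\E W_i)\xi_i|\le Cs/N$. With $\rho$ taken for PL, this gives $m^{-1}\E[\rho\cdot\eta]\ge\nu-Cs/N$. If $s\le m^{1-\alpha}$ then $s/N\to0$. By Lemma~\ref{l:low}, it now suffices to prove $\liminf\nu\ge e^{-Cq}$.

\emph{Symmetry.} Let $\tau_a$ flip all spins of group $a$ and, for every $S\ni a$, exchange the leaves $(S,z)$ and $(S,z')$ whose labels differ only in coordinate $a$. These commuting involutions preserve the distribution. Hence $P_S=\prod_{a\in S}(\Id-\tau_a)/2$ is an orthogonal projection in $L^2$. It annihilates every function that is invariant under some $\tau_a$ with $a\in S$. In particular it annihilates the constants and all spins other than the leaves $y_{S,z}$. So it maps every affine function to a multiple of
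\[
Y=2^{-q}\sum_z\Big(\prod_{a\in S}z_a\Big)y_{S,z}.
\]
The conditional mean of $y_{S,z}$ given the other spins is $\tanh(\frac\gamma q\sum_{a\in S}z_aM_a)$. Its image under $P_S$ is $\pm U$, where
\[
U=2^{-q}\sum_z\Big(\prod_{a\in S}z_a\Big)\tanh\Big(\frac\gamma q\sum_{a\in S}z_aM_a\Big).
\]
Given the groups, the leaves are independent with variance at least $1/2$. So $Y$ has conditional mean $U$ and conditional variance at least $2^{-q-1}$. For every real $b$,
\[
\E(U-bY)^2\ge(1-b)^2\,\E U^2+b^22^{-q-1}\ge\tfrac14\min(\E U^2,2^{-q-1}).
\]
This bounds from below the squared distance from $2t_i-1$ to the affine functions, for each leaf $i$. It remains to show that $\E U^2\ge e^{-Cq}$ for large $m$.

\emph{Size of $U$.} We use the identity $\tanh x=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega/2)\,d\omega$. Write $\operatorname{sinc}x=\sin(x)/x$. Since $q$ is odd, summing over $z$ gives
\[
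|U|=\Big(\frac\gamma q\Big)^q\prod_{a\in S}|M_a|\cdot\Big|\int_0^\infty\frac{\omega^q\prod_{a\in S}\operatorname{sinc}(\omega\gamma M_a/q)}{\sinh(\pi\omega/2)}\,d\omega\Big| .
\]
For $\omega\le q/\gamma$ every sinc factor is at least $1/2$. The integrand is nonnegative there, and the interval $[q,q+1]$ alone contributes at least $(q/2)^qe^{-\pi q}\ge(q/50)^q$. For $\omega>q/\gamma\ge20q$, use $\sinh(\pi\omega/2)\ge e^\omega$ and $\omega^q\le(2q)^qe^{\omega/2}$. This part of the integral is at most $2(2qe^{-10})^q\le\frac12(q/50)^q$ in absolute value. Therefore
\[
|U|\ge\tfrac12(\gamma/50)^q\prod_{a\in S}|M_a| .
\]

Sum out the leaves. The law of the groups is then a product of identical laws $p_0$, reweighted by $\prod_{S,z}\cosh(\frac\gamma q\sum_{a\in S}z_aM_a)$. This weight is even and convex in each $M_a$, so it is a nondecreasing function of $|M_1|,\ldots,|M_K|$. Harris's inequality states that nondecreasing functions of independent real variables are nonnegatively correlated. It gives
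\[
\E\prod_{a\in S}M_a^2\ge(\E_{p_0}M_1^2)^q .
\]
Restoring the matched pairs changes $p_0$ by a factor between $e^{-\gamma_0}$ and $e^{\gamma_0}$, and turns it into the Curie--Weiss law at inverse temperature $\gamma_0>1$. Under that law $|M_1|$ converges in probability to the positive root of $x=\tanh(\gamma_0x)$. So $\E_{p_0}M_1^2\ge c$ for large $N$, and $\E U^2\ge e^{-Cq}$. \qed

\subsection*{Proof of Corollary~\ref{c:front}}

By symmetry, $a_e=a$ and $b_e=b$ do not depend on $e$, and \eqref{eq:det} gives $e^{\cR}=(1+o(1))\,b/a^2$. Cauchy--Schwarz gives $b/a^2\ge1/P(W_e>0)$. Let $U$ be the number of units with $W_i=0$, so that $\E U\ge(1-\lambda)m$. Then
\[
P(W_e=0)=\frac{\E\,U(U-1)}{m(m-1)}\ge(1-\lambda)^2-\frac1{m-1},
\]
which proves the first bound.

For the second, rescale so that $\E W_i=1$. Then $a\le2$ and $\E W_i^2\ge1/\lambda$. From $\E(\sum_iW_i)^2\ge m^2$ we get $\E W_iW_j\ge1-\E W_i^2/(m-1)$. From \eqref{eq:score} and symmetry we get $\E W_iW^\cap_{ij}\le s\,\E W_i^2/(m-1)$. Since $W_e=W_i+W_j-W_{ij}^\cap$,
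\[
b\ge2+2\Big(1-\frac{2s+1}{m-1}\Big)\E W_i^2\ge2+\frac{2-o(1)}\lambda .
\]

One random block of $\lfloor\lambda m\rfloor$ units with weight $m/\lfloor\lambda m\rfloor$ has $b/a^2=1/P(W_e>0)\to1/(\lambda(2-\lambda))$. Independent singletons with weight $1/\lambda$ have $a=2$ and $b=2+2/\lambda$. Both policies are symmetric and balanced, with $\sigma=O(1)$. \qed

\end{document}
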